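# A Light Proof for Light Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The light solver for unbalanced entropic optimal transport (UEOT) of Gazdieva, Asadulaev, Burnaev and Korotin rests on one theorem: its excess loss bounds the Kullback–Leibler divergence between the true plan and the learned one. The existing proof combines strong duality, optimal dual potentials and pointwise optimality conditions. We use instead the fact that averaging two pairs of potentials takes the geometric mean of their plans. Under the standing assumptions of the original paper, the proof becomes one convexity inequality followed by Fatou's lemma. The same inequality gives a proof from first principles, which needs no optimal potentials and has strong duality as a conclusion. We also give a short proof of the solver's universal approximation property, without the assumption of compact supports.

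## 1 Introduction

Unbalanced entropic optimal transport replaces the marginal constraints of entropic transport by divergence penalties [3, 12]. Continuous solvers often learn dual potentials and then build a plan from them. To justify such a solver, one has to show that nearly optimal potentials give a nearly optimal plan.

For the U-LightOT solver, this is the main result of Gazdieva et al. [9, Theorem 4.1]. Their proof compares the primal and dual problems at their solutions, so it depends on infinite-dimensional duality theory. We show that the bound is an elementary property of the dual objective alone, and that duality follows from it.

**Contributions.** We prove the bound in a few lines in the setting of [9], for all divergences and parametrizations allowed there (§4.1). We then prove it without the duality facts which that setting takes as known (§4.2). Finally, we shorten and extend the universal approximation theorem [9, Theorem 4.3] (§4.4).

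**Notations.** Absolutely continuous measures are identified with their densities. We fix $\varepsilon>0$ and probability densities $p,q$ on $\mathbb R^d$ with finite second moments and finite entropies. We put $\pi=p\otimes q$ and $C(x,y)=\|x-y\|^2/2$. The set $\mathcal M_{2,+}$ consists of the finite nonnegative measures on $\mathbb R^d\times\mathbb R^d$ with finite second moment. A measure $\gamma$ has mass $\|\gamma\|_1$ and marginals $\gamma_x,\gamma_y$. We write
$$\mathrm{KL}(\gamma\|\gamma')=\int\Big(\gamma\log\frac{\gamma}{\gamma'}-\gamma+\gamma'\Big).$$
The integrand is nonnegative. It equals $\gamma'$ where $\gamma=0$ and $+\infty$ where $\gamma'=0<\gamma$.

## 2 Background

**Divergences.** As in [9], the functions $f_1,f_2:\mathbb R\to[0,\infty]$ are convex and lower semicontinuous, and vanish exactly at $1$. Their conjugates $\overline f_i(s)=\sup_r\{rs-f_i(r)\}$ are non-decreasing. In particular, $\overline f_i(s)\ge s$, and $\overline f_i$ is finite on $(-\infty,0]$. We set $\overline f_i(+\infty)=+\infty$. The divergence $D_f(\mu\|p)$ is $\int f(\mu/p)\,p$ if $\mu\ll p$, and $+\infty$ otherwise.

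The only duality theorem we use is biconjugation on the real line:
$$f_i(r)=\sup_{s}\{rs-\overline f_i(s)\}.\tag{1}$$
The expression in braces is concave and finite on a half-line, so $s$ may be restricted to any dense set.

**Primal problem.** The *UEOT plan* $\gamma^*$ is the minimizer over $\mathcal M_{2,+}$ of
$$P(\gamma)=\int C\gamma+\varepsilon\int(\gamma\log\gamma-\gamma)+D_{f_1}(\gamma_x\|p)+D_{f_2}(\gamma_y\|q),\tag{2}$$
where $P(\gamma)=+\infty$ if $\gamma$ has no density. On $\mathcal M_{2,+}$ the negative part of $\gamma\log\gamma$ is integrable, by comparison with a Gaussian. Note that $P(\pi)<\infty$, and that $P(\gamma)<\infty$ forces $\gamma\ll\pi$.

**Dual problem.** For a pair $h=(\phi,\psi)$ of Borel functions $\mathbb R^d\to[-\infty,\infty)$, let
$$\gamma_h(x,y)=e^{(\phi(x)+\psi(y)-C(x,y))/\varepsilon},\qquad J(h)=\varepsilon\|\gamma_h\|_1+\int\overline f_1(-\phi)\,p+\int\overline f_2(-\psi)\,q.\tag{3}$$
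We call $h$ *admissible* if the three integrands have integrable positive parts. Otherwise $J(h)=+\infty$. The dual problem maximizes $-J$, so its value is $-\mathcal L^*$, where $\mathcal L^*=\inf J$. We write $\Delta(h)=J(h)-\mathcal L^*$.

*Remark.* An admissible pair has $\phi\in L^1(p)$, $\psi\in L^1(q)$ and $J(h)\ge-P(\pi)$. Indeed, $\overline f_i(s)\ge s$ controls the negative parts of $\phi,\psi$, and it remains to integrate $(\phi+\psi-C)\pi\le\varepsilon(\pi\log\pi-\pi+\gamma_h)$. Hence the integrals in (3) converge absolutely for admissible $h$, and $\mathcal L^*>-\infty$.

**The solver's objective.** Take Borel functions $u_\omega,v_\theta\ge0$ such that $c_\theta(x)=\int e^{\langle x,y\rangle/\varepsilon}v_\theta(y)\,dy$ is positive and finite wherever $u_\omega>0$. Elsewhere, read $u_\omega/c_\theta$ as $0$. The plan and the loss of [9] are
$$\gamma_{\theta,\omega}(x,y)=\frac{u_\omega(x)}{c_\theta(x)}\,e^{\langle x,y\rangle/\varepsilon}\,v_\theta(y),\tag{4}$$
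$$\mathcal L(\theta,\omega)=\int\overline f_1\Big(-\varepsilon\log\frac{u_\omega}{c_\theta}-\frac{\|x\|^2}2\Big)p+\int\overline f_2\Big(-\varepsilon\log v_\theta-\frac{\|y\|^2}2\Big)q+\varepsilon\|u_\omega\|_1.\tag{5}$$
The first marginal of (4) is $u_\omega$. Thus (4) and (5) are exactly $\gamma_h$ and $J(h)$ for the pair
$$h_{\theta,\omega}=\Big(\varepsilon\log\frac{u_\omega}{c_\theta}+\frac{\|x\|^2}2,\ \ \varepsilon\log v_\theta+\frac{\|y\|^2}2\Big).$$

**Standing facts of the original proof.** The proof in [9] starts from three statements.

- **(E)** The plan $\gamma^*$ exists.
- **(A)** The infimum $\mathcal L^*$ is attained at an admissible pair $h^*=(\phi^*,\psi^*)$, and $\gamma^*=\gamma_{h^*}$.
- **(S)** Strong duality holds: $P(\gamma^*)=-\mathcal L^*$.

## 3 Related Work

**Balanced transport.** With hard marginal constraints, the dual suboptimality equals $\varepsilon$ times a KL divergence. Versions of this identity appear in [10], [8, Theorem 3.3] and [2, Lemma 2.13]. They use the fact that $\gamma^*$ has marginals $p$ and $q$, which fails in the unbalanced case.

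**Unbalanced transport.** The proof in [9, Appendix A.1] evaluates both objectives at their solutions and applies (S) to get pointwise equality in the Fenchel–Young inequality. It converts this equality into subgradient inequalities, and inserts those into an expansion of the KL divergence.

One can shorten that argument with the standard decomposition of the duality gap, which is (11) below. All the work then lies in (S). That fact is obtained from the Fenchel–Rockafellar theorem on paired function spaces in [3] and [9, Appendix A.3]. Optimal potentials on compact spaces are studied in [1, 12].

| Proof | Takes as known | Principle |
|---|---|---|
| [9, Appendix A.1] | (E), (A), (S) | Pointwise optimality conditions |
| Duality-gap decomposition | (E), (S) | Reduction to a duality theorem |
| **Ours**, §4.1 | (E), (A) | One convexity inequality |
| **Ours**, §4.2 | (E) | The same inequality along a minimizing sequence |

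*Table 1: Inputs of the proofs. Without (E), the bound cannot be stated.*

## 4 A Light Proof of the Bound

We derive the key inequality and the original theorem in §4.1, and state the theorem without duality assumptions in §4.2. We then credit the ideas involved (§4.3) and treat universal approximation (§4.4). The remaining proofs are in Appendix A.

### 4.1 Derivation of the Bound

For $a,b\ge0$ and $0<t<1$, consider the rescaled gap between the arithmetic and geometric means:
$$k_t(a,b)=\frac{(1-t)a+tb-a^{1-t}b^t}{t}\ \ge 0,\qquad \lim_{t\to0}k_t(a,b)=a\log\frac ab-a+b.$$
The limit is the integrand of KL, including when $a=0$ or $b=0$.

Let $g,h$ be admissible pairs. The plan of $(1-t)g+th$ is $\gamma_g^{1-t}\gamma_h^t$, and the last two terms of $J$ are convex. Therefore
$$\mathcal L^*\le J\big((1-t)g+th\big)\le(1-t)J(g)+tJ(h)-t\varepsilon\int k_t(\gamma_g,\gamma_h).$$
Rearranging gives the **key inequality**
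$$\boxed{\ \varepsilon\int k_t(\gamma_g,\gamma_h)\le\frac{1-t}{t}\,\Delta(g)+\Delta(h).\ }\tag{6}$$

In the setting of [9], take $g=h^*$ from (A), so that $\Delta(g)=0$ and $\gamma_g=\gamma^*$. As $t\to0$, Fatou's lemma gives
$$\varepsilon\,\mathrm{KL}(\gamma^*\|\gamma_h)\le J(h)-\mathcal L^*.\tag{7}$$
This is trivial for inadmissible $h$, and both sides vanish at $h=h^*$. Taking $h=h_{\theta,\omega}$ **completes the proof of [9, Theorem 4.1]**. ∎

### 4.2 The Bound without Duality Assumptions

The argument above still quotes (A), as [9] does. This can be avoided. Since $k_{1/2}(a,b)=(\sqrt a-\sqrt b)^2$, inequality (6) also shows that the plans of any minimizing sequence converge. Such a sequence can take the place of $h^*$.

**Theorem 4.1 (The excess loss bounds the KL error).** *Suppose that the UEOT plan $\gamma^*$ exists and $\mathcal L^*<\infty$. Then (7) holds for every pair $h$. In particular, every plan (4) satisfies*
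$$\varepsilon\,\mathrm{KL}(\gamma^*\|\gamma_{\theta,\omega})\le\mathcal L(\theta,\omega)-\mathcal L^*.$$
*If $(\phi^*,\psi^*)$ solves the dual problem, then both sides are zero for*
$$v_\theta(y)=e^{(2\psi^*(y)-\|y\|^2)/(2\varepsilon)},\qquad u_\omega(x)=c_\theta(x)\,e^{(2\phi^*(x)-\|x\|^2)/(2\varepsilon)}.$$
*Moreover, $P(\gamma^*)=-\mathcal L^*$.*

The hypotheses say only that the two sides of the bound are defined. Strong duality and the formula $\gamma^*=\gamma_{h^*}$ are now conclusions.

### 4.3 Connection to Earlier Ideas

Using a midpoint inequality to show that a minimizing sequence is Cauchy is Csiszár's method for information projections [4]. Csiszár and Matúš developed its counterpart for log-convex and exponential families [5, 6], where a likelihood gap bounds the divergence from a limiting measure. They also constructed generalized dual solutions for problems with finitely many moment constraints [7, §9]. These are the closest precedents for (6) and for Step 1 of Appendix A.1.

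Step 2 there is an elementary case of the interchange of supremum and integral [11]. Step 3 uses the standard duality-gap decomposition. Our contribution is to apply these devices to UEOT in an order that yields the bound first and duality afterwards.

### 4.4 Universal Approximation Property

Let $\mathcal G$ be the set of finite Gaussian mixtures with positive weights and scalar covariances. Consider the following condition: there is $\kappa>0$ such that
$$\int\overline f_1(s+\kappa\|x\|^2)\,p<\infty\quad\text{and}\quad\int\overline f_2(s+\kappa\|y\|^2)\,q<\infty\qquad\text{for all }s\in\mathbb R.\tag{8}$$

**Theorem 4.2 (Universal approximation).** *Under (8), the plan $\gamma^*$ exists, and for every $\delta>0$ there are $u_\omega,v_\theta\in\mathcal G$ with*
$$\mathrm{KL}(\gamma^*\|\gamma_{\theta,\omega})\le\varepsilon^{-1}\big(\mathcal L(\theta,\omega)-\mathcal L^*\big)<\delta.$$

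Theorem 4.3 of [9] assumes Lipschitz conjugates and compact supports. Lipschitz conjugates alone imply (8), because $p,q$ have finite second moments. Condition (8) also covers finite conjugates with compact supports, and scaled KL penalties with sub-Gaussian $p,q$.

## 5 Discussion

**Potential impact.** Inequality (6) uses only that $\log\gamma_h$ is affine in $h$ and that the remaining terms of the loss are convex. It therefore holds unchanged for other costs, other reference measures and more than two marginals. Limitations are discussed in Appendix B.

## A Proofs

### A.1 Proof of Theorem 4.1

*Step 1. The bound for a limit plan.* Take admissible pairs $g_n$ with $\Delta(g_n)\to0$. Setting their potentials to $-\infty$ on $\{p=0\}$ and $\{q=0\}$, respectively, does not increase $J$. So we may assume $\gamma_{g_n}\ll\pi$.

By (6) with $t=1/2$, the sequence $\sqrt{\gamma_{g_n}}$ is Cauchy in $L^2$. Along a subsequence, $\gamma_{g_n}$ therefore converges a.e. to an integrable $\gamma^\circ\ll\pi$. Put $g=g_n$ in (6) and apply Fatou's lemma, first as $n\to\infty$ and then as $t\to0$. This gives
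$$\varepsilon\,\mathrm{KL}(\gamma^\circ\|\gamma_h)\le\Delta(h)\qquad\text{for all admissible }h.\tag{9}$$

*Step 2. The bound improves itself.* Fix an admissible $h=(\phi,\psi)$. For an integrable $\gamma\ll\pi$ with marginals $\rho_1p$ and $\rho_2q$, define
$$R(\gamma)=\varepsilon\,\mathrm{KL}(\gamma\|\gamma_h)+\int\big[f_1(\rho_1)+\phi\rho_1+\overline f_1(-\phi)\big]p+\int\big[f_2(\rho_2)+\psi\rho_2+\overline f_2(-\psi)\big]q.\tag{10}$$
For other $\gamma$, put $R(\gamma)=+\infty$. The brackets are nonnegative by (1). We claim that $R(\gamma^\circ)\le\Delta(h)$.

Let $\rho_1,\rho_2$ correspond to $\gamma^\circ$. Apply (9) to an admissible pair $(\phi-\xi,\psi-\eta)$ with $\xi,\eta$ bounded. The mass of its plan cancels between the two sides, leaving
$$\varepsilon\,\mathrm{KL}(\gamma^\circ\|\gamma_h)+\int\big[\xi\rho_1-\overline f_1(\xi-\phi)+\overline f_1(-\phi)\big]p+\int\big[\eta\rho_2-\overline f_2(\eta-\psi)+\overline f_2(-\psi)\big]q\le\Delta(h).$$

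Enumerate the rationals as $s_1=0,s_2,\dots$. Choose $\xi(x)$ and $\eta(y)$ as the first maximizers of their brackets among $s_1,\dots,s_n$. Both brackets are then nonnegative. In particular $\overline f_1(\xi-\phi)\le\overline f_1(-\phi)+\xi\rho_1$, and likewise for $\eta$, so the pair is indeed admissible. By (1), these brackets increase to those of (10) as $n\to\infty$. Monotone convergence proves the claim.

*Step 3. Comparison with $\gamma^*$.* We have
$$R(\gamma)=P(\gamma)+J(h)\qquad\text{for }\gamma\in\mathcal M_{2,+}.\tag{11}$$
To see this, substitute $\varepsilon\log\gamma_h=\phi+\psi-C$ in (10) and cancel $\int\phi\gamma_x+\int\psi\gamma_y$. The cancellation is legitimate whenever either side of (11) is finite, because $\phi$ and $\psi$ are then $\gamma$-integrable:

- If $P(\gamma)<\infty$, nonnegativity of the brackets gives $\phi_-,\psi_-\in L^1(\gamma)$. Nonnegativity of the KL integrand gives $(\phi+\psi)_+\in L^1(\gamma)$.
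- If $R(\gamma)<\infty$, then $f_i\ge0$ gives $\phi_+,\psi_+\in L^1(\gamma)$. Finiteness of the KL term and of $\int(\gamma\log\gamma)_-$ gives $(\phi+\psi)_-\in L^1(\gamma)$.

By (11), the plan $\gamma^*$ minimizes $R$ over $\mathcal M_{2,+}$. Hence
$$\varepsilon\,\mathrm{KL}(\gamma^*\|\gamma_h)\le R(\gamma^*)\le R(\gamma^\circ)\le\Delta(h).\tag{12}$$
The middle inequality is immediate if $\gamma^\circ$ has a finite second moment. Otherwise it follows from Proposition A.1 below. This proves (7).

The functions $u_\omega,v_\theta$ in the tightness statement give $h_{\theta,\omega}=(\phi^*,\psi^*)$. The right side of (7) is then zero, and so is the left. Finally, (11) and (12) give $0\le P(\gamma^*)+J(h)\le\Delta(h)$. Taking $h=g_n$ and letting $n\to\infty$ yields $P(\gamma^*)=-\mathcal L^*$. ∎

**Proposition A.1 (The moment restriction is harmless).** *Every integrable $\gamma\ll\pi$ satisfies $\inf_{\mathcal M_{2,+}}R\le R(\gamma)$.*

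*Proof.* We truncate $\gamma$ and put the lost mass back. Assume $R(\gamma)<\infty$. The functional $R$ is convex, and $R(\pi)<\infty$ by (11). So it suffices to treat $(1-t)\gamma+t\pi$ for $0<t<1$. Rename this measure $\gamma=w\pi$, and put $M=\|\gamma\|_1$ and $\ell_i=\operatorname{ess\,inf}\rho_i$. Then $w\ge t$. Also $f_i$ is finite on $[\ell_i,M]$, since its domain is an interval containing $1$ and the mixing moved $\rho_i$ towards $1$.

Let $\min(w,n)\pi$ have marginals $\rho_{1,n}p$, $\rho_{2,n}q$ and mass $M-m_n$, so that $m_n\to0$. The mean of $(\lambda-\rho_{i,n})_+$, under $p$ or $q$ respectively, is at most $m_n$ for $\lambda=\ell_i$ and at least $m_n$ for $\lambda=M$. Choose $\lambda_{i,n}\in[\ell_i,M]$ for which $a_{i,n}=(\lambda_{i,n}-\rho_{i,n})_+$ has mean $m_n$, and set
$$w_n=\min(w,n)+a_{1,n}(x)+a_{2,n}(y)-m_n.$$
For large $n$ we have $0\le w_n\le\min(w,n)+2M$, so $w_n\pi\in\mathcal M_{2,+}$. Its marginal ratios are
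$$\rho_{i,n}+a_{i,n}=\max(\rho_{i,n},\lambda_{i,n})\in[\ell_i,\max(\rho_i,M)].$$
Along a subsequence $a_{i,n}\to0$ a.e., so $w_n\to w$ and the marginal ratios tend to $\rho_i$ a.e.

Each integrand of $R$ is a nonnegative, convex, lower semicontinuous function of $w$ or $\rho_i$. On $[0,w+2M]$ or $[\ell_i,\max(\rho_i,M)]$, respectively, it is bounded by the sum of its endpoint values. These values are integrable. For the KL term, this holds because $\gamma+2M\pi$ is a multiple of a convex combination of $\gamma$ and $\pi$. For the brackets, it holds because $R(\gamma)<\infty$, $\phi\in L^1(p)$ and $\psi\in L^1(q)$. Being finite on these intervals, the integrands are also continuous there. Dominated convergence gives $R(w_n\pi)\to R(\gamma)$. ∎

### A.2 Proof of Theorem 4.2

We first approximate a single function. Adding a small Gaussian to keep a logarithm under control is a familiar device in density approximation.

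**Proposition A.2 (One-sided approximation).** *Assume (8). Let $K>0$ be a bounded Borel function and put $F(z)=\int\overline f_1(-\varepsilon\log(z/K))\,p$. If $z\ge0$ is integrable and $F(z)$ is finite, then for each $\sigma>0$ there is $\tilde z\in\mathcal G$ with*
$$\|\tilde z-z\|_1<\sigma,\qquad F(\tilde z)<F(z)+\sigma.$$
*The same holds with $(f_2,q)$ in place of $(f_1,p)$.*

*Proof.* There are $z_n\in\mathcal G$ tending to $z$ in $L^1$ and a.e.: convolve $z$ with a narrow Gaussian and discretize the convolution, using continuity of translation in $L^1$. Let $N(x)=\beta e^{-\kappa\|x\|^2/\varepsilon}$, with $\beta>0$ so small that $\|N\|_1<\sigma$.

The integrands of $F(z_n+N)$ are at most $\overline f_1(s+\kappa\|x\|^2)$, where $s=\varepsilon\log(\sup K/\beta)$. By (8), this bound is $p$-integrable, and $\overline f_1$ is finite and hence continuous. The reverse Fatou lemma and monotonicity give
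$$\limsup_n F(z_n+N)\le F(z+N)\le F(z).$$
Take $\tilde z=z_n+N$ with $n$ large. ∎

*Proof of Theorem 4.2.*

*Step 1. Existence.* The pair $h_0=(-\kappa\|x\|^2,-\kappa\|y\|^2)$ is admissible, so $\mathcal L^*<\infty$. Steps 1 and 2 of Appendix A.1 and identity (11) did not use $\gamma^*$, so they apply here. By (9), $\mathrm{KL}(\gamma^\circ\|\gamma_{h_0})<\infty$.

Integrate Young's inequality $as\le a\log(a/b)-a+be^s$ with $a=\gamma^\circ$, $b=\gamma_{h_0}$ and $s=\kappa(\|x\|^2+\|y\|^2)/(2\varepsilon)$. This shows $\gamma^\circ\in\mathcal M_{2,+}$. By (11), the inequality $R(\gamma^\circ)\le\Delta(h)$ reads $P(\gamma^\circ)\le-\mathcal L^*$. On the other hand, $R\ge0$ for every admissible $h$ gives $P\ge-\mathcal L^*$. Thus $\gamma^\circ$ is the UEOT plan.

*Step 2. Truncation.* Take $h=(\phi,\psi)$ with $\Delta(h)<\varepsilon\delta$. Replace $\phi$ by $\min(\phi,n-\kappa\|x\|^2)$, and $\psi$ likewise. The mass term of $J$ does not increase. The other two terms converge to their former values as $n\to\infty$, by (8) and monotone convergence. So we may assume that $a=e^{\phi/\varepsilon}$ and $b=e^{\psi/\varepsilon}$ are integrable.

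*Step 3. Choice of $v_\theta$.* Replace $b$ by the mixture from Proposition A.2, applied to $(f_2,q)$ with $K=1$. Since $e^{-C/\varepsilon}\le1$, this increases $J$ by at most $(1+\varepsilon\|a\|_1)\sigma$. For small $\sigma$ we keep $\Delta(h)<\varepsilon\delta$, now with $b\in\mathcal G$. Completing the square shows that $v_\theta=b\,e^{-\|y\|^2/(2\varepsilon)}$ also lies in $\mathcal G$.

*Step 4. Choice of $u_\omega$.* Put
$$K(x)=\int e^{-C(x,y)/\varepsilon}\,b(y)\,dy=e^{-\|x\|^2/(2\varepsilon)}c_\theta(x)\in(0,\|b\|_1].$$
With this $K$ in the definition of $F$, the loss (5) is
$$\varepsilon\|u_\omega\|_1+F(u_\omega)+\int\overline f_2(-\psi)\,q.$$
It equals $J(h)$ when $u_\omega=aK$. Proposition A.2 with $z=aK$ and small $\sigma$ therefore gives $u_\omega\in\mathcal G$ with $\mathcal L(\theta,\omega)-\mathcal L^*<\varepsilon\delta$. Theorem 4.1 supplies the KL bound. ∎

*Remark.* The replacement in Step 3 can be applied to both potentials. So under (8), $\mathcal L^*$ is also the infimum over continuous potentials that are bounded above and have at most quadratic growth. This is the class used in [9, Appendix A.3].

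## B Limitations

Theorem 4.2 gives no bound on the number of mixture components. We neither prove nor need dual attainment in Theorem 4.1.

The existence of $\gamma^*$ is stated without conditions in [9], but finite second moments alone do not guarantee it. Take $d=1$, $\varepsilon=6$, KL penalties on both marginals, and $p=q=\sum_{k\ge1}p_k\mathbf 1_{[k,k+1)}$ with $p_k\propto k^{-4}$. For $\gamma_n=\sum_{k\le n}p_k^{1/4}\mathbf 1_{[k,k+1)^2}$, the logarithmic terms in (2) cancel, and
$$P(\gamma_n)=2-\frac{95}{12}\sum_{k\le n}p_k^{1/4}\longrightarrow-\infty.$$
Here there is no UEOT plan to approximate. This is why Theorem 4.1 names existence as a hypothesis, and why Theorem 4.2 derives it from (8).
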